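\documentclass[11pt,onecolumn]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\Sp}{\operatorname{Sp}}
\newcommand{\Af}{\operatorname{Af}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}

\title{\LARGE \bf Weighted Consensus with Signed Interactions:\\
Conservation on Digraphs and Convergence on Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear consensus system drives its agents to a weighted sum of their initial states, called the objective map. Chen, Belabbas and Ba\c sar determined the objective maps that are attainable with non-negative interaction weights, and asked what happens when negative weights are allowed. We address this question. For an arbitrary digraph, we characterize the objective maps that are conserved by some signed dynamics with a simple zero eigenvalue. The criterion is a disjoint-paths condition on the support of the map. It can be tested in polynomial time and is necessary for convergence. For a connected undirected graph, we prove that it is also sufficient for convergence, apart from finitely many objective maps, each of which has a negative coefficient. This determines exactly the convex combinations that can be computed on such a graph. If moreover every vertex has degree at least two, we show that every affine combination with nonzero coefficients can be computed, except for the alternating combination on a bipartite graph.
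\end{abstract}

\section{Introduction}

In a weighted consensus problem, agents that see only their neighbors must all converge to a prescribed weighted sum of their initial states. Chen, Belabbas and Ba\c sar~\cite{CBB} solved the feasibility problem for non-negative interactions. Their main theorem says that, on a rooted digraph, a weighted average is attainable if and only if the agents with nonzero weight are roots and induce a strongly connected subgraph. Two natural kinds of objectives are thereby excluded. One is an average over agents that are not connected among themselves. The other is a sum with some negative coefficients, as occurs in extrapolation or in the fusion of correlated measurements. Feasibility with negative interaction weights is posed as an open problem in~\cite{CBB}, and it is the subject of this paper.

Much is known about signed consensus systems whose weights are given. This includes the semidefiniteness of signed Laplacians (\cite{ZB}), the location of their eigenvalues (\cite{ASMN}), and conditions for convergence (\cite{SAB},~\cite{FWHSA}). An example in~\cite{FWHSA} shows that the limit need not be a convex combination of the initial states. On the design side, negative weights have been used to speed up plain averaging~\cite{XB}, and to assign a Laplacian spectrum when the graph is not prescribed~\cite{NCFBC}. General linear maps can be computed in richer models, where the weights vary with time~\cite{CE} or the agents store and process their past states~\cite{SH}. We know of no earlier characterization of the objectives attainable with constant signed weights on a given graph.

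We now state the model. Let $G=(V,E)$ be a digraph with $V=\{1,\ldots,n\}$, where an edge $i\to j$ means that agent $i$ observes agent $j$. The agents obey
\begin{equation}\label{MODEL}
\dot x_i=\sum_{j:\ i\to j\in E}a_{ij}(x_j-x_i),\qquad i\in V,
\end{equation}
where the $a_{ij}$ are real constants of \emph{either sign}. Vector-valued states evolve coordinate by coordinate, so we take $x_i\in\R$. Given $w\in\R^n$, we ask whether the $a_{ij}$ can be chosen so that
\begin{equation}\label{GOAL}
\lim_{t\to\infty}x_i(t)=\sum_{j=1}^n w_jx_j(0)\qquad\text{for all } i \text{ and all } x(0).
\end{equation}

Negative interactions help even when $w$ is non-negative. On the undirected $4$-cycle, the theorem of~\cite{CBB} rules out $w=(\frac12,0,\frac12,0)$ for non-negative interactions. Yet the system
$$
\dot x_1=x_4-x_2,\qquad \dot x_2=x_1-x_2,\qquad \dot x_3=x_2-x_4,\qquad \dot x_4=x_3-x_4
$$
has the form~\eqref{MODEL}, conserves $x_1+x_3$, and has characteristic polynomial $\lambda(\lambda+1)(\lambda^2+\lambda+2)$. It therefore computes this average.

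With signed weights the problem has two parts. The first is to make $w$ the left eigenvector of a simple zero eigenvalue. This is the definition of feasibility in~\cite{CBB}, and we solve this part for all digraphs. The second is to make the other eigenvalues stable, which is automatic for non-negative weights but not for signed ones. We solve it for connected undirected graphs, up to an explicit finite set of vectors $w$. On these graphs the answer is exact when $w$ is non-negative, and also when $w$ has no zero entry and the minimum degree is at least two.

Section~\ref{DefThm} contains the definitions and the two main theorems, and Section~\ref{Proofs} contains their proofs. Section~\ref{Ex} identifies the connected undirected graphs on which every convex combination can be computed, and shows by examples why the hypotheses are needed. Conclusions follow, and a perturbation lemma is proved in the Appendix.

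\section{Definitions, Problem Reformulation and\\ The Main Theorems}\label{DefThm}

\subsection{Background and Notation}

All graphs are simple. A digraph is \emph{undirected} if the reverse of each edge is also an edge. Paths are directed and may consist of a single vertex. We write $G[S]$ for the subgraph induced by $S\subseteq V$, and
$$O(v):=\{v\}\cup\{i\in V\mid i\to v\in E\}$$
for the set of agents that have access to $x_v$.

The standard basis vectors are denoted by $e_i$ and the all-ones vector by $\one$, and we put $\delta_{ij}:=e_i-e_j$. For a vector $w$, let $V_w:=\{i\mid w_i\ne0\}$ and $w(X):=\sum_{i\in X}w_i$. Since $\one$ is an equilibrium of~\eqref{MODEL}, property~\eqref{GOAL} forces $w(V)=1$. For nonempty $S\subseteq V$, we set
$$
\Af[V]:=\{w\in\R^n\mid w(V)=1\},\qquad \Af(S):=\{w\in\Af[V]\mid V_w=S\}.
$$
The non-negative vectors in these two sets form the simplex $\Sp[V]$ and its open face $\Sp(S)$.

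\begin{Definition}[Signed $w$-Feasible Dynamics]
Let $w\in\Af[V]$. The set $\mathbb{L}_G(w)$ of {\bf signed $w$-feasible dynamics} consists of the real $n$-by-$n$ matrices $A=(a_{ij})$ such that:
\begin{enumerate}
\item $A\one=0$, and $a_{ij}=0$ whenever $i\neq j$ and $i\to j\notin E$;
\item zero is an algebraically simple eigenvalue of $A$, and $A^\top w=0$.
\end{enumerate}
A square matrix is {\bf convergent} if zero is an algebraically simple eigenvalue and all its other eigenvalues have negative real parts.
\end{Definition}

System~\eqref{MODEL} reads $\dot x=Ax$, and~\eqref{GOAL} says that $\exp(At)\to\one w^\top$. By the Jordan form, this holds if and only if $A$ is a convergent element of $\mathbb{L}_G(w)$. We are thus led to the sets
\begin{align*}
W_0&:=\{w\in\Af[V]\mid \mathbb{L}_G(w)\ne\emptyset\},\\
W_c&:=\{w\in\Af[V]\mid \mathbb{L}_G(w)\text{ contains a convergent matrix}\}\subseteq W_0 .
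\end{align*}
By continuity of eigenvalues, convergence is an open condition among matrices with zero row sums.

The next notion takes the place of the relevant subsets of~\cite{CBB}, which are the sets of roots that induce strongly connected subgraphs.

\begin{Definition}[Linked Subsets]\label{def:linked}
Let $S\subseteq V$ be nonempty, and let $\cP$ be a partition of $S$ into $|\cP|$ nonempty parts. A vertex $v\in V$ is {\bf shared} if $O(v)$ meets at least two parts of $\cP$. We denote the set of shared vertices by $C(\cP)$. We call $S$ {\bf linked} if:
\begin{enumerate}
\item[a).] every vertex of $G$ has a path to $S$;
\item[b).] for each partition $\cP$ of $S$ with $|\cP|\ge2$, there are $|\cP|$ vertex-disjoint paths from $C(\cP)$ to $S$.
\end{enumerate}
\end{Definition}

If $G[S]$ is strongly connected and $|\cP|\ge 2$, then each part contains a shared vertex, so b) holds with one-vertex paths. Hence relevant subsets are linked. The set $\{1,3\}$ in the $4$-cycle is linked but not relevant.

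\begin{Definition}[Resonant and Alternating Vectors]
Let $w$ be a vector with positive sum, indexed by the vertices of an undirected graph. We call $w$ {\bf resonant} if it has a negative entry, all its entries are integer multiples of its largest entry, and no edge joins two vertices with positive entries. We call $w$ {\bf alternating} if $w_i+w_j=0$ for every edge $ij$.
\end{Definition}

On a connected graph with $n\ge2$, the set $\Af[V]$ contains an alternating vector only if the graph is bipartite with classes of different sizes. It then contains exactly one.

\subsection{Main Results}

The first theorem is the signed counterpart of the main theorem of~\cite{CBB}.

\begin{theorem}\label{MAIN}
Let $G$ be a digraph, and let $S_1,\ldots,S_l$ be its linked subsets. Then
$$W_0=\cup_{i=1}^l\Af(S_i).$$
Whether a given subset is linked can be decided in polynomial time.
\end{theorem}

The second theorem concerns convergence.

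\begin{theorem}\label{MAIN2}
Let $G$ be a connected undirected graph with $n$ vertices, and let $S_1,\ldots,S_l$ be its linked subsets.
\begin{itemize}
\item[1.] A nonempty set $S\subseteq V$ is linked if and only if
\begin{equation}\label{COUNT}
|C(\cP)|\ge|\cP|\quad\text{for every partition $\cP$ of $S$ with $|\cP|\ge2$.}
\end{equation}
\item[2.] Every vector in $W_0\setminus W_c$ is resonant. In particular, $W_c$ is obtained from $\cup_{i=1}^l\Af(S_i)$ by deleting fewer than $4^n$ points, and
$$W_c\cap\Sp[V]=\cup_{i=1}^l\Sp(S_i).$$
\item[3.] Suppose that every vertex has degree at least two. Then a vector $w\in\Af[V]$ with no zero entry belongs to $W_c$ if and only if it is not alternating.
\end{itemize}
\end{theorem}

Since $V$ itself is linked, $W_c$ is dense in the whole hyperplane $\Af[V]$ for every connected undirected graph. With non-negative interactions, one never leaves the simplex.

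As in~\cite{CBB}, the results carry over to discrete time.

\begin{cor}
Let $G$ be a digraph and $w\in\Af[V]$. Then $w\in W_c$ if and only if $\bar A^k\to\one w^\top$ for some real matrix $\bar A$ that has unit row sums and whose off-diagonal entries vanish outside $E$.
\end{cor}

\begin{proof}
If $A\in\mathbb{L}_G(w)$ is convergent, take $\bar A=I+\epsilon A$ with $\epsilon>0$ small. Conversely, if $\bar A^k\to\one w^\top$, then $1$ is a simple eigenvalue of $\bar A$ with left eigenvector $w$, and the other eigenvalues lie in the open unit disk. Hence $\bar A-I$ is a convergent element of $\mathbb{L}_G(w)$.
\end{proof}

The proofs are arranged as follows. Section~\ref{3a} establishes Theorem~\ref{MAIN}. Section~\ref{3b} treats non-resonant vectors without zero entries, by merging agents on separate time scales. Section~\ref{3c} treats resonant vectors on graphs of minimum degree at least two. Section~\ref{3d} shows that agents of weight zero can simulate missing edges. Theorem~\ref{MAIN2} is deduced in Section~\ref{3e}.

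\section{Linked Subsets, Stabilizable Subsets and Relays}\label{Proofs}

\subsection{On Linked Subsets}\label{3a}

In this sub-section $G$ is an arbitrary digraph. We use two classical results, both of which can be found in~\cite{Sch}.

\emph{Rado's theorem} (\cite{Rado}, in the deficiency form of~\cite{Perfect}). Let $Y_v$, $v\in I$, be finitely many finite sets of vectors, and let $L_v$ be the span of $Y_v$. The largest dimension that can be spanned by choosing at most one vector from each $Y_v$ is
\begin{equation}\label{RADO}
\min_{J\subseteq I}\Big(\dim\sum_{v\in J}L_v+|I\setminus J|\Big).
\end{equation}

\emph{Menger's theorem.} In a digraph, the largest number of vertex-disjoint paths from a set $C$ to a set $S$ equals the least size of a vertex set that meets every path from $C$ to $S$.

Fix $w\in\Af(S)$. Column $v$ of any matrix in $\mathbb{L}_G(w)$ lies in the subspace
$$L_v:=\{y\in\R^n\mid w^\top y=0,\ y_i=0\text{ for } i\notin O(v)\}.$$
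We will prove the following result.

\begin{pro}\label{PL}
For $w\in\Af(S)$, the following are equivalent:
\begin{itemize}
\item[1.] $\mathbb{L}_G(w)$ is nonempty.
\item[2.] $\dim\sum_{v\in J}L_v\ge|J|$ for every proper subset $J$ of $V$.
\item[3.] $S$ is linked.
\end{itemize}
\end{pro}

The first lemma allows us to choose the columns separately and to obtain zero row sums afterwards by rescaling.

\begin{lem}\label{generic}
Let $M_v$, $v\in V$, be subspaces of a finite-dimensional real vector space $M$. Suppose that for each $u\in V$ there are vectors $y_v\in M_v$, $v\ne u$, that span $M$. Then, for a dense set of tuples $(y_v)\in\prod_{v\in V}M_v$, the $y_v$ span $M$ and satisfy a relation $\sum_vc_vy_v=0$ in which every $c_v$ is nonzero.
\end{lem}

\begin{proof}
The case $M=\{0\}$ is trivial. Otherwise, for fixed $u$, the vectors $y_v$ with $v\neq u$ span $M$ outside the zero set of a nonzero polynomial, namely a suitable minor. Take a tuple outside the union of these $n$ zero sets. Each $y_u$ is then a linear combination of the other vectors. So the space of relations $c$ lies in no coordinate hyperplane, and hence does not lie in their union.
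\end{proof}

For a partition $\cP$ of $S$ and a set $U\subseteq V\setminus S$, let
$$D(\cP,U):=C(\cP)\cup U\cup\{v\mid u\to v\in E\text{ for some }u\in U\}.$$

\begin{lem}\label{flats}
Item 2 of Proposition~\ref{PL} holds if and only if
\begin{equation}\label{SEP}
|D(\cP,U)\setminus U|\ge|\cP|\qquad\text{for all }(\cP,U)\ne(\{S\},\emptyset).
\end{equation}
\end{lem}

\begin{proof}
Let $Q(\cP,U)$ be the space of vectors $y$ that vanish on $U$ and satisfy $\sum_{i\in X}w_iy_i=0$ for each part $X\in\cP$. Its dimension is $n-|\cP|-|U|$. The space $L_v$ is spanned by the vectors
\begin{equation}\label{GEN}
e_z\quad(z\in O(v)\setminus S),\qquad e_i/w_i-e_j/w_j\quad(i,j\in O(v)\cap S).
\end{equation}
This has two consequences. First, $L_v\subseteq Q(\cP,U)$ if and only if $v\notin D(\cP,U)$. Second, each sum $\sum_{v\in J}L_v$ equals some $Q(\cP,U)$. Indeed, take for $U$ the vertices outside $S$ that lie in no $O(v)$ with $v\in J$. Take for $\cP$ the components of the graph on $S$ in which two vertices are adjacent when they lie in a common $O(v)$ with $v\in J$.

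Note that the inequality in~\eqref{SEP} can be written as $|V\setminus D(\cP,U)|\le\dim Q(\cP,U)$.

Assume~\eqref{SEP}, and let $J\subsetneq V$ with $\sum_{v\in J}L_v=Q(\cP,U)$. If $(\cP,U)=(\{S\},\emptyset)$, this space has dimension $n-1\ge|J|$. Otherwise $J\subseteq V\setminus D(\cP,U)$ gives $|J|\le\dim Q(\cP,U)$.

Conversely, suppose that~\eqref{SEP} fails for $(\cP,U)$. Choose $J\subseteq V\setminus D(\cP,U)$ with $|J|=\dim Q(\cP,U)+1$. This subset is proper because $|\cP|+|U|\ge2$, and it violates item 2.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PL}]
Let $A\in\mathbb{L}_G(w)$. Its kernel is spanned by $\one$, so any $n-1$ of its columns are independent. This gives item 2.

Now assume item 2. By Rado's theorem with $I=V\setminus\{u\}$, the subspaces $L_v$ of $w^\perp$ satisfy the hypothesis of Lemma~\ref{generic}. Take $y_v$ and $c_v$ as in that lemma, and let $A$ have the columns $c_vy_v$. Then $A$ has the required zero pattern, $A\one=0$, $A^\top w=0$, and $A$ has rank $n-1$. Since $w^\top\one\neq0$, the vector $\one$ is not in the range of $A$, so the zero eigenvalue is algebraically simple. Thus items 1 and 2 are equivalent.

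By Lemma~\ref{flats}, it remains to show that~\eqref{SEP} holds if and only if $S$ is linked. For $\cP=\{S\}$, condition~\eqref{SEP} says that some edge leaves each nonempty $U\subseteq V\setminus S$. This is equivalent to a) of Definition~\ref{def:linked}.

Fix $\cP$ with $|\cP|\ge2$. Each set $D(\cP,U)\setminus U$ meets every path from $C(\cP)$ to $S$, because it contains the first vertex of the path that is not in $U$. Conversely, let $X$ meet every such path. Let $U$ be the set of vertices reachable from $C(\cP)$ by paths that avoid $X$. Then $U\cap S=\emptyset$ and $D(\cP,U)\setminus U\subseteq X$. By Menger's theorem, $\min_U|D(\cP,U)\setminus U|$ is therefore the largest number of vertex-disjoint paths from $C(\cP)$ to $S$. Hence~\eqref{SEP} for $|\cP|\ge 2$ is equivalent to b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{MAIN}]
The description of $W_0$ follows from Proposition~\ref{PL}. To test a set $S$, take $w$ uniform on $S$. By Rado's theorem, item 2 holds if and only if, for each $u\in V$, one can choose one of the vectors~\eqref{GEN} for every $v\ne u$ so that the chosen vectors are independent. These are $n$ instances of matroid intersection, for a linear matroid and a partition matroid on $O(n^3)$ elements. Edmonds' algorithm solves each of them in polynomial time~\cite{Sch}.
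\end{proof}

\subsection{On Stabilizable Subsets}\label{3b}

For an undirected graph $K$, let $\mathbb{B}_K$ be the linear span of the matrices $\delta_{ij}\delta_{ij}^\top$, where $ij$ runs over the edges of $K$. In this sub-section and the next, a \emph{weighted graph} $(K,w)$ consists of a connected undirected graph $K$ on a vertex set $S$ and a vector $w\in\R^S$ with no zero entry and with $w(S)\ne0$. We call $w_i$ the weight of vertex $i$, and write $\Lambda$ for the diagonal matrix with diagonal $w$.

\begin{Definition}[Stabilizable Subsets]
A weighted graph $(K,w)$ is {\bf stabilizable} if $\Lambda^{-1}B$ is convergent for some $B\in\mathbb{B}_K$. A subset $X\subseteq S$ is {\bf stabilizable} if $K[X]$ is connected, $w(X)\ne0$, and $(K[X],w|_X)$ is stabilizable.
\end{Definition}

The matrix $\Lambda^{-1}B$ has zero row sums and has $w$ as a left null vector. Stabilizability is preserved by adding edges and by multiplying $w$ by a nonzero number. Single vertices are stabilizable. Our aim here is the following result.

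\begin{pro}\label{PR}
Let $(K,w)$ be a weighted graph with $w(S)>0$. If $(K,w)$ is not stabilizable, then $w$ is resonant.
\end{pro}

We place the eigenvalues on successively slower time scales. This idea goes back to Fisher and Fuller~\cite{FF} (see also~\cite{Bal}), and it was applied to complex Laplacians in~\cite{LWHF}. These works rescale the rows of a matrix, which would change $w$. We rescale edges instead, and the task is to find a suitable order for them. The analytic tool is a standard fact from singular perturbation theory~\cite{KKO}. The form we need is proved in the Appendix.

\begin{lem}\label{scale}
Let $F$ and $N$ be real $m$-by-$m$ matrices with zero row sums. Let $T\in\R^{m\times r}$ and $\Pi\in\R^{r\times m}$ satisfy $FT=0$, $\Pi F=0$ and $\Pi T=I$. Suppose that $F$ has $m-r$ eigenvalues with negative real parts, and that $\Pi NT$ is convergent. Then $\alpha F+N$ is convergent for all large $\alpha$.
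\end{lem}

For a stabilizable subset $X$, let $K/X$ be the weighted graph obtained by contracting $X$ to one vertex of weight $w(X)$.

\begin{lem}\label{merge}
Let $(K,w)$ be a weighted graph, and let $X$ be a stabilizable subset.
\begin{itemize}
\item[1.] (Contraction) If $K/X$ is stabilizable, then so is $(K,w)$.
\item[2.] (Merging) Let $Y$ be a stabilizable subset disjoint from $X$ and joined to $X$ by an edge. If $w(X\cup Y)\ne0$, then $X\cup Y$ is stabilizable.
\end{itemize}
\end{lem}

\begin{proof}
Let $B_X$ be a matrix that stabilizes $X$, extended by zeros, and put $F:=\Lambda^{-1}B_X$. Then $F$ has $|X|-1$ eigenvalues with negative real parts. Let the columns of $T$ be the indicator vectors of $X$ and of the single vertices outside $X$. The weight matrix of $K/X$ is $\Lambda':=T^\top\Lambda T$. With $\Pi:=\Lambda'^{-1}T^\top\Lambda$, we have $\Pi T=I$, $FT=0$ and $\Pi F=0$.

Let $B'$ stabilize $K/X$. Every edge of $K/X$ is the image of an edge of $K$, so $B'=T^\top BT$ for some $B\in\mathbb{B}_K$. For $N:=\Lambda^{-1}B$ we get $\Pi NT=\Lambda'^{-1}B'$. By Lemma~\ref{scale}, $\Lambda^{-1}(\alpha B_X+B)$ is convergent for large $\alpha$. This proves item 1.

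For item 2, contract $X$ and then $Y$ in $K[X\cup Y]$. What remains is a single edge. Its matrix $b\Lambda^{-1}\delta_{12}\delta_{12}^\top$ has the eigenvalues $0$ and $b\,w(X\cup Y)/(w(X)w(Y))$, and the latter is negative for a suitable sign of $b$.
\end{proof}

\begin{lem}\label{heavy}
Suppose that all weights are integers, $w(S)\ge1$, one vertex $u$ has weight at least $2$, and all other vertices have weight at most $1$. Then $(K,w)$ is stabilizable.
\end{lem}

\begin{proof}
We may assume that $K$ is a tree, which we root at $u$. We use induction on $|S|$, the case $|S|=1$ being clear.

If a childless vertex $v$ satisfies $w(S)-w_v\ge1$, apply the induction hypothesis to $K-v$ and merge $v$. So we may assume that $w(S)=1$ and that every childless vertex has weight $1$. Each vertex $v$ of negative weight then has a child $v'$, and $w_v+w_{v'}\le0$. If this sum is negative for some $v$, contract $\{v,v'\}$ and apply the induction hypothesis. Otherwise the pairs $\{v,v'\}$ have weight zero, are disjoint, avoid $u$, and cover all vertices of negative weight. Then $w(S)\ge w_u\ge2$, a contradiction.
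\end{proof}

\begin{proof}[Proof of Proposition~\ref{PR}]
A weighted graph that is not stabilizable has at least three vertices. We first show, by induction on $|S|$, that all weights are integer multiples of the largest one.

This is clear if $w$ is alternating. Otherwise take an edge $uv$ with $w_u+w_v\ne0$. By Lemma~\ref{merge}, $K/\{u,v\}$ is not stabilizable. By the induction hypothesis, we can multiply $w$ by a positive number so that all weights of $K/\{u,v\}$ are integers not exceeding $1$.

Suppose that $w_u$ is not an integer. Then neither is $w_v$. Take a spanning tree containing $uv$ and delete this edge. Build up the two resulting subtrees from $u$ and from $v$, merging one vertex at a time. No partial sum is an integer, so none is zero. Both subtrees are therefore stabilizable, and merging them shows that $(K,w)$ is stabilizable. This is a contradiction.

So $w_u$ and $w_v$ are integers. Since $w_u+w_v\le1$, at most one of them exceeds $1$, and by Lemma~\ref{heavy} neither does. All weights are thus integers not exceeding $1$, and the largest equals $1$ because $w(S)>0$. This completes the induction.

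Now scale the largest weight to $1$. If two vertices of weight $1$ were adjacent, we could contract them and apply Lemma~\ref{heavy}. So no edge joins two vertices of positive weight. As $K$ has an edge, some weight is negative. Hence $w$ is resonant.
\end{proof}

\subsection{On Resonant Vectors}\label{3c}

For a resonant vector, repeated merging from single vertices creates only sets of negative weight, and so it cannot reach $S$. Nevertheless, the following holds.

\begin{pro}\label{PD}
Let $(K,w)$ be a weighted graph with $w(S)>0$ in which every vertex has degree at least two. If $w$ is not alternating, then $(K,w)$ is stabilizable.
\end{pro}

We pass from negative to positive total weight by means of an explicit design on a star. Consider a star with center $c$, and let $B=-\sum_{j}k_jw_j\delta_{cj}\delta_{cj}^\top$, where $j$ runs over the leaves and $k_j\in\R$. Taking the Schur complement with respect to the leaves gives
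\begin{equation}\label{STAR}
\det(\lambda I-\Lambda^{-1}B)=\lambda\Big(1+\frac1{w_c}\sum_j\frac{w_jk_j}{\lambda+k_j}\Big)\prod_j(\lambda+k_j).
\end{equation}

\begin{lem}\label{star}
Let $p,q,d$ be positive integers with $d>p+q$. The star with a center of weight $-p$, one leaf of weight $-q$, and $d$ leaves of weight $1$ is stabilizable.
\end{lem}

\begin{proof}
First let $p=1$ and $d=q+2$. Set $k_j=1$ for the leaf of weight $-q$ and for $q-1$ of the other leaves. Give the three remaining leaves the values $k_j=-1,\frac12,2$. The expression in large parentheses in~\eqref{STAR} is then
$$
1+\frac1{\lambda+1}+\frac1{\lambda-1}-\frac{1/2}{\lambda+1/2}-\frac2{\lambda+2}
=\frac{(\lambda^2+\lambda+1)^2}{(\lambda+1)(\lambda-1)(\lambda+\frac12)(\lambda+2)},
$$
as one checks by comparing the four residues and the value at infinity. The characteristic polynomial is thus $\lambda(\lambda+1)^{q-1}(\lambda^2+\lambda+1)^2$, and the matrix is convergent.

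In general, merge $p-1$ leaves of weight $1$ into the center, one at a time, and contract the resulting set. The center now has weight $-1$, and at least $q+2$ leaves of weight $1$ remain. The first case gives a stabilizable subset of weight $1$ that contains the center and the negative leaf. Merge the other leaves into it one at a time.
\end{proof}

\begin{lem}\label{noncut}
Let $w$ be resonant, and let $v$ be a vertex of negative weight. Suppose that $K-v$ is connected and has an edge $ij$ with $w_i+w_j\neq0$. Then $(K,w)$ is stabilizable.
\end{lem}

\begin{proof}
Scale the largest weight to $1$. The edge $ij$ has either an end of weight at most $-2$, or two ends of weight $-1$. So $S\setminus\{v\}$ has a stabilizable subset $X$ with $w(X)\le-2$. Choose such an $X$ that is maximal under inclusion.

Let $z\notin X\cup\{v\}$ be adjacent to $X$. Then $w_z=1$, since otherwise we could merge $z$ into $X$. If $z$ had a neighbor $z'\notin X\cup\{v\}$, then $w_{z'}\le-1$ by resonance. Merging $z$ and then $z'$ would give sets of weights at most $-1$ and at most $-2$, contrary to maximality. Since $K-v$ is connected, it follows that every vertex outside $X\cup\{v\}$ has weight $1$ and is adjacent to $X$.

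If $v$ is not adjacent to $X$, merge one neighbor of $v$ into $X$. The weight of $X$ stays negative. Now $K/X$ has a spanning star of the form in Lemma~\ref{star}, and Lemma~\ref{merge} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PD}]
Suppose that $(K,w)$ is not stabilizable. By Proposition~\ref{PR}, $w$ is resonant, and we scale its largest entry to $1$. Fix an edge $ij$ with $w_i+w_j\ne0$. By Lemma~\ref{noncut}, every vertex of negative weight that is not a cut vertex is $i$ or $j$.

Suppose that $K$ has a cut vertex. Then it has two blocks that each contain exactly one cut vertex. By the degree assumption, each of these blocks has at least three vertices and is $2$-connected. It therefore contains an edge that avoids its cut vertex, and one end of this edge has negative weight. We obtain two distinct, nonadjacent vertices of negative weight that are not cut vertices. This is impossible, since $i$ and $j$ are adjacent.

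So $K$ has no cut vertex, and all vertices other than $i$ and $j$ have weight $1$. There is at least one such vertex. Each has at least two neighbors, all of negative weight. Hence $w_i$ and $w_j$ are negative, and $i$ is adjacent to every other vertex. By Lemma~\ref{star}, $(K,w)$ is stabilizable, a contradiction.
\end{proof}

\subsection{On Relays}\label{3d}

We now allow zero entries in $w$. Let $G$ be a connected undirected graph and let $S\subseteq V$ be nonempty. A \emph{relay} is a vertex outside $S$ with at least two neighbors in $S$. We denote the set of relays by $R$.

Condition~\eqref{COUNT} is a partition condition on the hypergraph with hyperedges $O(v)\cap S$. It is known from the work of Frank, Kir\'aly and Kir\'aly on hypergraph orientations~\cite{FKK}, and the first step of the proof below is a standard argument in that area. We show that, under this condition, the relays can act as additional edges.

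\begin{pro}\label{PRelay}
Suppose that $S$ satisfies~\eqref{COUNT}. Then there is a connected graph $K$ on $S$, containing $G[S]$, with the following property: if $w\in\Af(S)$ and $(K,w|_S)$ is stabilizable, then $w\in W_c$.
\end{pro}

\begin{proof}
{\it Construction of $K$.} Let $M:=\{\beta\in\R^S\mid\one^\top\beta=0\}$. For $v\in V$, let $M_v\subseteq M$ be the span of
$$Y_v:=\{\delta_{ij}\mid i,j\in O(v)\cap S,\ i\neq j\}.$$
Note that $M_v=\{0\}$ for $v\notin S\cup R$.

Fix $u\in V$ and let $J\subseteq I:=V\setminus\{u\}$. The space $\sum_{v\in J}M_v$ consists of the vectors that sum to zero on each part of some partition $\cP$ of $S$, so its dimension is $|S|-|\cP|$. No vertex of $J$ belongs to $C(\cP)$. Thus~\eqref{COUNT} gives $|I\setminus J|\ge|\cP|-1$, an inequality that is trivial if $|\cP|=1$. By~\eqref{RADO}, we can span $M$ by choosing at most one vector from each $Y_v$ with $v\ne u$. As $u$ was arbitrary, Lemma~\ref{generic} applies to the spaces $M_v$.

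Fix one such choice. The pairs $ij$ of the chosen vectors form a connected graph on $S$. For $z\in R$, let $\gamma_z$ be the vector chosen from $Y_z$, or zero if none was chosen. Let $K$ be $G[S]$ together with the pairs chosen by the relays. A pair chosen by a vertex $v\in S$ is already connected in $G[S]$, through $v$. Hence $K$ is connected.

{\it Perturbation.} Let $(K,w|_S)$ be stabilizable, and let $\Lambda$ be the diagonal matrix of $w|_S$. There are $B_0\in\mathbb{B}_{G[S]}$ and real numbers $b_z$ such that $\Lambda^{-1}(B_0+\sum_{z\in R}b_z\gamma_z\gamma_z^\top)$ is convergent. By Lemma~\ref{generic}, there are vectors $\beta_v\in M_v$ and nonzero numbers $c_v$ with
\begin{equation}\label{REL}
\sum_{v\in S\cup R}c_v\beta_v=0,
\end{equation}
and with $\beta_z$ as close to $\gamma_z$ as we wish for all $z\in R$. The matrix
$$\tilde A:=\Lambda^{-1}\Big(B_0+\sum_{z\in R}b_z\beta_z\gamma_z^\top\Big)$$
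has zero row sums. By openness, we may fix the $\beta_v$ and $c_v$ so that $\tilde A$ is convergent.

{\it The dynamics on $S\cup R$.} For $z\in R$, choose a neighbor $\pi(z)\in S$. For $v\in S$, put $\pi(v):=v$. Given $\epsilon,\alpha>0$, set
$$h_z:=e_{\pi(z)}+\frac{b_z}{\epsilon c_z}\gamma_z\in\R^S\qquad(z\in R),$$
and consider the system
\begin{equation}\label{DYN}
\Lambda\dot x_S=B_0x_S+\epsilon\sum_{v\in S\cup R}c_v\beta_vx_v,\qquad
\dot x_z=\alpha\,(h_z^\top x_S-x_z)\quad(z\in R).
\end{equation}
The vector $\beta_v$ is supported on $O(v)$, and $h_z$ is supported on the neighbors of $z$. Since $G$ is undirected, each agent uses only states to which it has access. The row sums vanish, by~\eqref{REL} and $h_z^\top\one=1$. Finally, $w^\top x=\one^\top\Lambda x_S$ is conserved, since $\one^\top B_0=0$ and $\one^\top\beta_v=0$.

Let $H$ have the rows $h_z^\top$. The matrix of~\eqref{DYN} is $\alpha F+N$, where $N$ does not depend on $\alpha$ and vanishes in the rows indexed by $R$, and where
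$$
F=\begin{pmatrix}0&0\\H&-I\end{pmatrix}.\qquad\text{Put}\quad
T:=\begin{pmatrix}I\\H\end{pmatrix},\quad \Pi:=\begin{pmatrix}I&0\end{pmatrix}.
$$
Then $FT=0$, $\Pi F=0$ and $\Pi T=I$, and $-1$ is an eigenvalue of $F$ of multiplicity $|R|$. Moreover,
$$\Pi NT=\tilde A+\epsilon\Lambda^{-1}\sum_{v\in S\cup R}c_v\beta_ve_{\pi(v)}^\top .$$
This matrix has zero row sums by~\eqref{REL}, so it is convergent for small $\epsilon$. Fix such an $\epsilon$. By Lemma~\ref{scale}, the matrix of~\eqref{DYN} is convergent for large $\alpha$.

{\it The remaining agents.} For $v\notin S\cup R$, let $\dot x_v=x_{v'}-x_v$, where $v'$ is a neighbor of $v$ that is closer to $S$. Order these agents by their distance to $S$. The full matrix is then block triangular, and all its additional eigenvalues equal $-1$. It is a convergent element of $\mathbb{L}_G(w)$.
\end{proof}

\subsection{Proof of Theorem~\ref{MAIN2}}\label{3e}

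\begin{proof}[Proof of Theorem~\ref{MAIN2}]
Let $S$ satisfy~\eqref{COUNT}, and let $w\in\Af(S)\setminus W_c$. With $K$ as in Proposition~\ref{PRelay}, the weighted graph $(K,w|_S)$ is not stabilizable. By Proposition~\ref{PR}, $w|_S$ is resonant on $K$. Since $K$ contains $G[S]$, the vector $w$ is resonant on $G$. We have shown:
\begin{equation}\label{KEY}
\text{if $S$ satisfies~\eqref{COUNT}, then every non-resonant $w\in\Af(S)$ lies in $W_c$.}
\end{equation}

{\it Item 1.} A linked set satisfies~\eqref{COUNT}, since disjoint paths start at distinct vertices. Conversely, let $S$ satisfy~\eqref{COUNT}. By~\eqref{KEY}, the uniform vector on $S$ lies in $W_c\subseteq W_0$. So $S$ is linked by Theorem~\ref{MAIN}.

{\it Item 2.} The first assertion follows from Theorem~\ref{MAIN}, item 1 and~\eqref{KEY}. A resonant vector in $\Af[V]$ has the form $y/y(V)$, where $y$ is an integer vector with all $y_i\le1$ and $y(V)\ge1$. Then $\one-y$ is a non-negative integer vector with sum at most $n-1$. There are $\binom{2n-1}{n}<4^n$ such vectors. The formula for $W_c\cap\Sp[V]$ follows because no vector in $\Sp[V]$ is resonant.

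{\it Item 3.} If $w$ is not alternating, then Proposition~\ref{PD} gives a convergent matrix $\Lambda^{-1}B\in\mathbb{L}_G(w)$. Now let $w$ be alternating, and let $A\in\mathbb{L}_G(w)$. Since $w_i=-w_j$ on every edge, $A^\top w=0$ gives $a_{jj}=\sum_{i\ne j}a_{ij}$ for all $j$. On the other hand, $A\one=0$ gives $a_{ii}=-\sum_{j\ne i}a_{ij}$ for all $i$. Summing both families of equations shows that $A$ has trace zero. As $n\ge3$, the matrix $A$ is not convergent.
\end{proof}

\section{Computing All Convex Combinations, and Two Obstructions}\label{Ex}

With non-negative interactions, only the complete graph can compute every convex combination~\cite{CBB}. Signed interactions allow much sparser graphs.

\begin{cor}\label{univ}
Let $G$ be a connected undirected graph. Then $\Sp[V]\subseteq W_c$ if and only if, for every independent set $I$ with $|I|\ge2$, at least $|I|$ vertices have two or more neighbors in $I$.
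\end{cor}

\begin{proof}
By Theorem~\ref{MAIN2}, $\Sp[V]\subseteq W_c$ if and only if every nonempty $S$ satisfies~\eqref{COUNT}. Necessity follows by partitioning $S=I$ into single vertices.

For sufficiency, let $\cP$ be a partition of $S$ into $k\ge2$ parts. Call a part isolated if no edge joins it to another part. Let $t$ be the number of parts that are not isolated. Each of these contains a shared vertex, so we may assume that $t<k$. Form $I$ by taking one vertex from each isolated part and, if $t>0$, one further vertex from a part that is not isolated. Then $I$ is independent and $|I|\ge\max\{2,k-t\}$.

A vertex with two neighbors in $I$ is shared. It also lies outside $S$, because these two neighbors belong to different parts, one of which is isolated. Hence $|C(\cP)|\ge t+|I|\ge k$.
\end{proof}

For example, place $n=q^2$ agents in a $q$-by-$q$ array, and join two agents when they share a row or a column. An independent set of size $k\ge2$ occupies $k$ rows and $k$ columns. The $k(k-1)\ge k$ other cells at their intersections each have two neighbors in the set. So this graph, of degree $2\sqrt n-2$, can compute every convex combination.

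The next two remarks show that neither the degree assumption in item 3 of Theorem~\ref{MAIN2} nor the assumption that $G$ is undirected can be dropped.

\begin{Remark}
Let $G$ be a star with center $c$ and $d$ leaves, and let $p$ be an integer with $2\le p<d$. Let $w\in\Af[V]$ be proportional to the vector with $-p$ at the center and $1$ at the leaves. This vector is in $W_0$ and is not alternating. For $A\in\mathbb{L}_G(w)$, the equation $A^\top w=0$ forces $w_ca_{cj}=w_ja_{jc}$ at each leaf $j$. So~\eqref{STAR} applies with $k_j=a_{jc}$, and
$$\det(\lambda I-A)=\lambda\sum_{r=0}^d\Big(1-\frac rp\Big)\sigma_r\lambda^{d-r},$$
where $\sigma_r$ is the $r$-th elementary symmetric function of the $k_j$. The coefficient with $r=p$ vanishes. A real monic polynomial whose roots all have negative real parts has positive coefficients, so $w\notin W_c$.
\end{Remark}

\begin{Remark}
Let $G$ be the directed $3$-cycle, and let $w\in\Af(V)$. By Theorem~\ref{MAIN}, $w\in W_0$. For $A\in\mathbb{L}_G(w)$, the product $w_ia_{ij}$ takes the same value $b$ on the three edges. The characteristic polynomial is $\prod_i(\lambda+b/w_i)-\prod_i(b/w_i)$, in which the coefficient of $\lambda$ is $b^2/(w_1w_2w_3)$. Hence $w\notin W_c$ whenever $w_1w_2w_3<0$. On a digraph, $W_0\setminus W_c$ can thus have nonempty interior in $\Af[V]$.
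\end{Remark}

\section{Conclusions}

We have studied which linear objective maps a consensus system can realize when its constant interaction weights may have either sign. On every digraph, the maps conserved by a dynamics with a simple zero eigenvalue are those with linked support (Theorem~\ref{MAIN}). On a connected undirected graph, all of these maps are attained as limits, apart from finitely many resonant ones (Theorem~\ref{MAIN2}). On such a graph the characterization is exact for convex combinations. It is also exact for maps with nonzero coefficients when the minimum degree is at least two.

Some questions remain. We have not determined which resonant vectors are attainable when the vector has a zero entry or the graph has a vertex of degree one. We have also not characterized convergence on general digraphs, where the $3$-cycle shows that inequalities on $w$ must enter. Finally, our constructions are centralized and may use widely separated gains. Bounds on these gains, and a decentralized design procedure, would be of interest.

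\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{scale}]
Since $\Pi T=I$, the columns of $T$ together with a basis of $\ker\Pi$ form a basis of $\R^m$. Since $FT=0$ and $\Pi F=0$, in this basis
$$
F=\begin{pmatrix}0&0\\0&F_1\end{pmatrix},\qquad
N=\begin{pmatrix}\Pi NT&*\\ *&*\end{pmatrix}.
$$
By assumption, all eigenvalues of $F_1$ have negative real parts. Dividing the last $m-r$ rows of $\lambda I-\alpha F-N$ by $\alpha$, we see that
$$
\alpha^{-(m-r)}\det(\lambda I-\alpha F-N)\longrightarrow\det(-F_1)\det(\lambda I-\Pi NT)
$$
as $\alpha\to\infty$, uniformly for $\lambda$ in compact sets. By Rouch\'e's theorem, $r$ eigenvalues of $\alpha F+N$ converge to those of $\Pi NT$.

Also, $F+N/\alpha\to F$. So $m-r$ eigenvalues of $\alpha F+N$ have the form $\alpha(\mu+o(1))$, where $\mu$ runs over the eigenvalues of $F_1$. These tend to infinity, and hence are distinct from the previous $r$.

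For large $\alpha$, we have thus found $(r-1)+(m-r)=m-1$ eigenvalues with negative real parts. The remaining eigenvalue is zero, because $(\alpha F+N)\one=0$.
\end{proof}

\end{document}
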